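# COVERAGE ERROR OF THE BOOTSTRAP FOR STUDENT'S t STATISTIC: EXACT RATES AND NECESSARY MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest coverage error of one-sided bootstrap-t confidence bounds for a mean, over levels bounded away from 0 and 1. For every law with finite variance we find its order, up to a term which is $O(N^{-1/2})$ in general, $o(N^{-1/2})$ for non-lattice laws and $O(N^{-1})$ under Cramér's condition. For a non-lattice law the error is $o(N^{-1/2})$ if and only if $t^3\mathbf P\{|X|>t\}\to0$. Under Cramér's condition it is $O(N^{-1})$ if and only if the fourth moment is finite. For non-lattice laws with finite variance we also characterize second order correctness of the bootstrap distribution function, almost surely and in probability. The confidence bounds can be second order accurate when the bootstrap distribution is not.

*Key words and phrases.* Student statistic, bootstrap, coverage error, leading term, self-normalized sum.

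## 1. Introduction and Results

Let $X,X_1,X_2,\dots$ be independent random variables with a common law $F_0$ of finite, nonzero variance. By invariance we take $\mathbf EX=0$ and $\mathbf EX^2=1$ throughout. Write $\overline X$ and $\hat\sigma^2=N^{-1}\sum_{i\le N}(X_i-\overline X)^2$ for the sample mean and variance. Write $\overline X^*$ and $\hat\sigma^{*2}$ for those of a resample $X_1^*,\dots,X_N^*$ drawn with replacement. Put

$$T_N=\sqrt N\,\overline X/\hat\sigma,\qquad T_N^*=\sqrt N\,(\overline X^*-\overline X)/\hat\sigma^*,$$

$$F_N(x)=\mathbf P\{T_N\le x\},\qquad F_N^*(x)=\mathbf P\{T_N^*\le x\mid X_1,\dots,X_N\}.$$

A ratio with denominator zero is read as $\pm\infty$ or $0$, according to its numerator. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Following Singh (1981), Helmers (1991), Putter and van Zwet (1998) and others, Bloznelis and Putter (1998) proved that

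$$\sup_x|F_N^*(x)-F_N(x)|=o(N^{-1/2})\quad\text{a.s.}\tag{1.1}$$

if $F_0$ is non-lattice and $\mathbf E|X|^3<\infty$. They also showed that the one-term Edgeworth expansion of $F_N$ has remainder $O(N^{-1})$ if $\mathbf EX^4<\infty$ and Cramér's condition holds:

$$\limsup_{|t|\to\infty}|\mathbf Ee^{itX}|<1.\tag{C}$$

The third moment is needed to write down that expansion. The bootstrap, however, never writes it down, and what it delivers in practice is a confidence bound. We ask which moments this bound really needs.

Let $\hat t_\alpha=\inf\{x:F_N^*(x)\ge\alpha\}$ and $U_N=F_N^*(T_N)$. The bootstrap-t interval $(\overline X-\hat t_\alpha\hat\sigma/\sqrt N,\infty)$ covers the mean when $T_N<\hat t_\alpha$, that is, when $U_N<\alpha$. Fix $0<\alpha_0<1/2$ and define the coverage errors

$$r_N(\alpha)=\mathbf P\{U_N<\alpha\}-\alpha,\qquad \Delta_N=\sup_{\alpha_0\le\alpha\le1-\alpha_0}|r_N(\alpha)|.$$

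Hall (1986, 1988b) obtained $r_N(\alpha)=O(N^{-1})$ assuming many moments and smoothness of the joint law of several powers of $X$. Das (2026) bounds coverage errors for vectors of self-normalized sums under polynomial moment and smoothness assumptions, with lower bounds over classes of laws. In the absence of a third moment, the bootstrap distribution was studied by Hall (1988a) for the standardized mean. Müller (2020) showed that for Student's statistic it gives no refinement under Pareto-type tails with index between 2 and 3. Hall and Wang (2004) found the exact rate of the normal approximation to $F_N$. We know of no corresponding result, valid for each individual law, for the coverage error.

Introduce

$$\delta_N=N\,\mathbf P\{|X|>\sqrt N\}+\sqrt N\,\big|\mathbf EX\mathbb I\{|X|>\sqrt N\}\big|+N^{-1}\mathbf EX^4\mathbb I\{|X|\le\sqrt N\}.$$

Then $\delta_N\to0$ and $\liminf N\delta_N>0$. The smoothness of $F_0$ enters through a sequence $\varepsilon_N\in[N^{-1},N^{-1/2}]$, specified in Section 2. It satisfies

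$$\varepsilon_N=o(N^{-1/2})\ \text{ if $F_0$ is non-lattice},\qquad \varepsilon_N=N^{-1}\ \text{ under (C)}.$$

We write $a_N\asymp b_N$ if the ratio stays between two positive constants for large $N$.

**Theorem 1.** *For every $F_0$ with mean zero and unit variance,*

$$\Delta_N+\varepsilon_N\asymp\delta_N+\varepsilon_N.\tag{1.2}$$

*There is an absolute constant $\beta_0>0$ such that, for each $0<\beta\le\beta_0$, (1.2) also holds with $|r_N(\frac12-\beta)|+|r_N(\frac12+\beta)|$ in place of $\Delta_N$.*

The rate found by Hall and Wang (2004) for the normal approximation is, up to the choice of an equivalent norming sequence, $\delta_N+N^{-1/2}|\mathbf EX^3\mathbb I\{|X|\le\sqrt N\}|$. Thus the bootstrap removes the skewness term and leaves the order of the remaining part unchanged.

**Corollary.** *(a) If $F_0$ is non-lattice, then $\Delta_N=o(N^{-1/2})$ if and only if*

$$t^3\,\mathbf P\{|X|>t\}\to0\qquad(t\to\infty).\tag{1.3}$$

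*(b) Under (C), $\Delta_N=O(N^{-1})$ if and only if $\mathbf EX^4<\infty$.*

*(c) Let $2<p<4$, and assume (C) if $p>3$. Then $\Delta_N=O(N^{1-p/2})$ if and only if $\mathbf P\{|X|>t\}=O(t^{-p})$.*

The lower bound in Theorem 1 comes from an explicit leading term. With $K$ a Poisson variable of mean one, put

$$H_u(x)=\mathbf E\,\Phi\big(x\sqrt{1+Ku^2}-(K-1)u\big),\qquad \Pi_u(\alpha)=\Phi\big(H_u^{-1}(\alpha)\sqrt{1+u^2}-u\big).$$

These are the limiting bootstrap distribution and the limiting coverage when one observation equals $u\sqrt N$.

**Theorem 2.** *Let $F_0$ have mean zero and unit variance. For each $\alpha\in(0,1)$ other than $5/(2e)$ and $1-5/(2e)$,*

$$r_N(\alpha)=N\,\mathbf E\big(\Pi_{X/\sqrt N}(\alpha)-\alpha\big)+o(\delta_N)+O(\varepsilon_N).$$

Consider, for instance, Student distributed data with four degrees of freedom. Owen (2025) notes that the classical coverage expansions do not apply to them and quotes the bound $o(N^{-1/2})$. Theorem 2 and Lemma 4.1 give, at every non-exceptional level $\alpha=\Phi(z)$,

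$$r_N(\alpha)=-\big(\tfrac12z(2z^2+1)\varphi(z)+o(1)\big)N^{-1}\ln N.$$

**Bootstrap distribution.** The next result shows that (1.1) asks for more than coverage does. Write

$$q_3(x)=(2x^2+1)/6,\qquad q_4(x)=x(x^2-3)/12.$$

**Theorem 3.** *Let $F_0$ be non-lattice with mean zero and unit variance. Fix $x\in\mathbb R$ and put $B_N=\sqrt N\,(F_N^*(x)-F_N(x))$.*

*(a) $B_N\to0$ a.s. if and only if $\mathbf E|X|^3<\infty$.*

*(b) $B_N\to0$ in probability if and only if (1.3) holds and $\mathbf EX^3\mathbb I\{t<|X|\le t^{3/2}\}\to0$ as $t\to\infty$.*

*(c) Under (1.3), $B_N=-q_3(x)\varphi(x)\,\mathbf EX^3\mathbb I\{N^{1/3}<|X|\le N^{1/2}\}+o_P(1)$.*

The "if" part of (a) is contained in (1.1). The converse shows that the moment condition of Bloznelis and Putter is necessary, even at a single point $x$.

**Example.** Let $X$ be bounded below, have a density, and satisfy $\mathbf P\{X>t\}\sim t^{-3}(\ln t)^{-1/2}$. The expectation in (c) is then of order $\sqrt{\ln N}$. Hence

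$$\sqrt N\,(F_N^*(x)-F_N(x))\to-\infty\ \text{ in probability for every }x,\qquad\text{while}\quad\Delta_N\asymp(N\ln N)^{-1/2}.$$

A typical sample sees the third moment only up to $N^{1/3}$, whereas $F_N$ depends on it up to $N^{1/2}$. Coverage averages over all samples, and the rare ones supply the missing part.

**Remark.** At a single prescribed level the error can be smaller than $\delta_N$, through cancellation. We do not treat levels tending to 0 or 1, infinite variance, or the term of order $N^{-1/2}$ for lattice laws.

## 2. Proofs

The isolation of one large observation follows the leading term method of Hall (1982) and Hall and Wang (2004). Its Poisson multiplicity in the resample is familiar from Athreya (1987) and Knight (1989). Like Bloznelis and Putter (1998), we reach $F_N^*$ by applying an expansion with an explicit remainder to the empirical law. The main new step is Lemma 4.3, which shows that observations of different sizes cannot cancel each other in the leading term.

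The notation $A\ll B$ means $A\le CB$. Constants may depend on $F_0$, $\alpha_0$ and $x$, but not on $N$ or on the truncation level $\eta$. We take $N$ large, and $G$ denotes a standard normal variable.

Let $\nu$ be the probability measure proportional to $e^{-x^2}F_0(dx)$, with characteristic function $\hat\nu$. The relation $|\hat\nu(t_k)|\to1$ means that $\cos t_k(x-y)\to1$ in $\nu\times\nu$ measure. Since $\nu$ and $F_0$ are equivalent, $\nu$ inherits non-latticeness and (C) from $F_0$. We define $\varepsilon_N$ as follows.

- Under (C), $\varepsilon_N=N^{-1}$.
- If $F_0$ is non-lattice and (C) fails, choose $\tau_N\to\infty$ with $1\le\tau_N\le N^{1/8}$ so slowly that, for large $N$, $|\hat\nu(t)|\le1-N^{-1/4}$ when $\tau_N^{-1}\le|t|\le2\tau_N$. Put $\varepsilon_N=(\tau_N\sqrt N)^{-1}$.
- If $F_0$ is lattice, $\varepsilon_N=N^{-1/2}$.

Call a law $Q$ *close* if

$$\sup_{|t|\le2\sqrt N}\Big|\int e^{itx-x^2}(Q-F_0)(dx)\Big|\le N^{-1/3}.\tag{2.1}$$

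Suppose that $Q$ is within $O(N^{-1})$ of $F_0$ in total variation. Then $Q$ is close. So is the empirical law of $N$ draws from $Q$, except with probability $\exp\{-cN^{1/3}\}$. This follows from Hoeffding's inequality on a grid of mesh $N^{-1/2}$, because the integrand is bounded and uniformly Lipschitz in $t$.

**Proposition 2.1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with a close law. Let $Y_i=(Z_i-b)/(d\sqrt N)$, where $|b|\le2$ and $1/2\le d\le2$, and put $\lambda_j=N\mathbf EY_1^j$. Assume $\lambda_2=1$ and $|Y_i|\le\eta\le2$. Write*

$$(S,W,L,M)=\sum_{i\le N}(Y_i,Y_i^2,Y_i^3,Y_i^4),\qquad\mathcal R=\lambda_1^2+\lambda_3^2+\eta\lambda_4+\varepsilon_N.$$

*Then, for each $\kappa>0$,*

$$\mathbf P\{|W-1|+|L|+M+|S|/\sqrt N>\kappa\}\le C(\kappa)\mathcal R.\tag{2.2}$$

*Let $h$ be smooth on $(0,\infty)\times\mathbb R^2$, and let $\gamma_j$ be the coefficient of $y^j$ in the Taylor series of $\Phi(h(1+y^2,y^3,y^4)-y)$. Then*

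$$\mathbf P\{S\le h(W,L,M)\}=\gamma_0+\lambda_1\gamma_1+\lambda_3\gamma_3+\lambda_4\gamma_4+O(\mathcal R).\tag{2.3}$$

*The constant depends only on $F_0$ and on bounds for $h$ and finitely many of its derivatives on $[\frac12,\frac32]\times[-1,1]^2$.*

The proof is in Section 3. We need two choices of $h$. For $h=x\sqrt w$, direct expansion gives

$$\Phi(x\sqrt{1+y^2}-y)=\Phi(x)+\big(-y+q_3(x)y^3+q_4(x)y^4\big)\varphi(x)+O(|y|^5).\tag{2.4}$$

For $h_z(w,l,m)=\sqrt w\,\big(z-q_3(z)lw^{-3/2}-q_4(z)mw^{-2}\big)$, we use (2.4) and $\varphi(z-y)=\varphi(z)(1+zy)+O(y^2)$ to get

$$\Phi\big(h_z(1+y^2,y^3,y^4)-y\big)=\Phi(z)-\big(y+zq_3(z)y^4\big)\varphi(z)+O(|y|^5).\tag{2.5}$$

Introduce the self-normalized sums

$$R=\frac{\sum X_i}{(\sum X_i^2)^{1/2}},\qquad R^*=\frac{\sum(X_j^*-\overline X)}{(\sum(X_j^*-\overline X)^2)^{1/2}}.$$

The increasing map $x\mapsto x(1-x^2/N)^{-1/2}$ takes $R$ to $T_N$ and $R^*$ to $T_N^*$. Hence $U_N=\hat H(R)$, where $\hat H$ is the conditional distribution function of $R^*$.

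Put $\hat Y_i=(X_i-\overline X)/(\hat\sigma\sqrt N)$, $\hat\lambda_j=\sum_i\hat Y_i^j$ and $\hat\eta=\max|\hat Y_i|\le1$. Let $\mathcal B_N$ be the event that the empirical law is close, $|\overline X|\le2$ and $1/2\le\hat\sigma\le2$. On $\mathcal B_N$, Proposition 2.1 and (2.4) give, uniformly for bounded $x$,

$$\hat H(x)=\Phi(x)+\big(\hat\lambda_3q_3(x)+\hat\lambda_4q_4(x)\big)\varphi(x)+O(\hat\lambda_3^2+\hat\eta\hat\lambda_4+\varepsilon_N).\tag{2.6}$$

Suppose that $S,W,L,M$ are formed from a common positive multiple of the $X_i$, and that $1/2\le W\le2$ and $S^2\le N/4$. Expanding the centered powers, we find

$$\hat\lambda_3=LW^{-3/2}+O\Big(\frac{|S|+S^2}N\Big),\qquad\hat\lambda_4=MW^{-2}+O\Big(\frac{|S|+S^2}N\Big).\tag{2.7}$$

**Truncation.** Fix $\eta\in(0,1]$ and write $\xi=X/\sqrt N$. Call an observation *large* if its modulus exceeds $\eta\sqrt N$. The expected number of large observations is

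$$n_\eta=N\mathbf P\{|\xi|>\eta\}\le\eta^{-4}\delta_N.$$

Let $\mathbf P_\eta$ refer to the sample conditioned to have none. Its terms are i.i.d. with a close law, and $d^2:=\mathbf E_\eta X_1^2\to1$. Define $\lambda_j$ by means of $Y_i=X_i/(d\sqrt N)$, so that $|Y_i|\le2\eta$. Then

$$\lambda_j=(1+o(1))\,N\mathbf E\xi^j\mathbb I\{|\xi|\le\eta\},\qquad|\lambda_1|\ll\eta^{-4}\delta_N,\qquad\lambda_4\ll\delta_N,\tag{2.8}$$

where the second bound uses $\mathbf E\xi=0$.

If $\mathbf EX^4<\infty$, then $\lambda_3^2\ll N^{-1}$. Otherwise $N\delta_N\to\infty$, and for each $A>0$ the Cauchy–Schwarz inequality gives

$$\lambda_3^2\ll A^2/N+\delta_N\mathbf EX^2\mathbb I\{|X|>A\},$$

so that $\lambda_3^2=o(\delta_N)$. In both cases

$$\mathcal R\ll\eta\delta_N+\varepsilon_N\qquad\text{for }N\ge N_0(\eta).\tag{2.9}$$

**Lemma 2.2.** *For $N\ge N_0(\eta)$, uniformly in $\alpha=\Phi(z)\in[\alpha_0,1-\alpha_0]$,*

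$$\mathbf P_\eta\{U_N<\alpha\}=\alpha-\big(\lambda_1+\lambda_4zq_3(z)\big)\varphi(z)+O(\eta\delta_N+\varepsilon_N).$$

*Proof of Lemma 2.2.* Let $\kappa>0$ be a small constant. Let $\mathcal A$ be the event that the empirical law is close and $|W-1|+|L|+M+|S|/\sqrt N\le\kappa$. By (2.2), its complement has probability $O(\mathcal R)$.

On $\mathcal A$ both (2.6) and (2.7) apply, $\hat\eta\ll\eta$, and $|\hat\lambda_3|+\hat\lambda_4\ll\kappa$. Put $x_0=\Phi^{-1}(1-\alpha_0)+1$. For small $\kappa$ we have $\hat H(-x_0)<\alpha_0$ and $\hat H(x_0)>1-\alpha_0$. So if $|R|>x_0$, the sign of $R$ decides whether $U_N<\alpha$.

If $|R|\le x_0$, then $S$ is bounded. Write

$$l=LW^{-3/2},\qquad m=MW^{-2},\qquad\rho=l^2+\eta m+\varepsilon_N.$$

Since $m\ll\eta^2$, we have $m^2\ll\rho$. Therefore (2.6) and (2.7) yield

$$\Phi^{-1}(U_N)=\psi(R)+O(\rho),\qquad\psi(x)=x+lq_3(x)+mq_4(x).$$

For small $\kappa$, $\psi'\ge1/2$ on $[-x_0,x_0]$. Moreover, at $x_z=z-lq_3(z)-mq_4(z)$ we have $\psi(x_z)=z+O(\rho)$. Consequently, on $\mathcal A$,

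$$\{R\le x_z-C\rho\}\subset\{U_N<\alpha\}\subset\{R\le x_z+C\rho\}.$$

These inclusions also hold when $|R|>x_0$, because $|x_z|+C\rho<x_0$ for small $\kappa$.

The outer events have the form $\{S\le h^\pm(W,L,M)\}$, where

$$h^\pm(w,l,m)=h_z(w,l,m)\pm C\sqrt w\,(l^2w^{-3}+\eta mw^{-2}+\varepsilon_N).$$

The added term changes $\gamma_0,\gamma_1,\gamma_3$ by $O(\varepsilon_N)$ and $\gamma_4$ by $O(\eta+\varepsilon_N)$. Now apply (2.3), (2.5) and (2.9). ∎

Let $\mathbf P_{\eta,u}$ refer to the sample in which $X_1,\dots,X_{N-1}$ are conditioned not to be large and $X_N=u\sqrt N$.

**Lemma 2.3.** *For fixed $\eta$ and for $\alpha$ as in Theorem 2,*

$$\sup_u|\mathbf P_{\eta,u}\{U_N<\alpha\}-\Pi_u(\alpha)|\to0.$$

*Proof of Lemma 2.3.* Since $n_\eta\to0$, we may drop the conditioning. It suffices to compare the two quantities along sequences $u_N\to u\in[-\infty,\infty]$. Put $S_0=N^{-1/2}\sum_{i<N}X_i$. Then

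$$R=(S_0+u_N)\big(1+u_N^2+o_P(1)\big)^{-1/2}.$$

The number of times that the index $N$ is resampled is independent of the data and converges in law to $K$. Condition on its value $k$. Let $\sqrt NS_0^*$ be the sum of the other $N-k$ draws, and $NW_0^*$ the sum of their squares. By the bootstrap central limit theorem and law of large numbers (Bickel and Freedman (1981), Theorem 2.1), the conditional law of $(S_0^*-S_0,W_0^*)$ tends in probability to that of $(G,1)$. Furthermore,

$$R^*=\frac{S_0^*-S_0+(k-1)u_N}{\big(W_0^*+ku_N^2+O_P((1+u_N^2)/N)\big)^{1/2}}.$$

If $u$ is finite, then $\hat H\to H_u$ uniformly in probability, and $R$ converges in law to $(G+u)/\sqrt{1+u^2}$. Both quantities therefore tend to $\Pi_u(\alpha)$.

If $u=+\infty$, then $R\to1$. For $k=0$, $R^*$ is negative with probability tending to one. For $k\ge1$, $R^*\to(k-1)/\sqrt k$, which is below 1 for $k\le2$ and above 1 for $k\ge3$. Hence

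$$U_N\to\mathbf P\{K\le2\}=5/(2e)\quad\text{in probability.}$$

The same argument applies to $H_{u_N}\big((G+u_N)/\sqrt{1+u_N^2}\big)$, whose distribution function is $\Pi_{u_N}$. So both quantities tend to $\mathbb I\{\alpha>5/(2e)\}$. The case $u=-\infty$ is symmetric. ∎

*Proof of Theorem 2.* Choose $\alpha_0$ with $\alpha\in[\alpha_0,1-\alpha_0]$, and fix $\eta$. We split according to whether there are no, one, or several large observations. Since $U_N$ is a symmetric function of the sample,

$$r_N(\alpha)=(1-n_\eta)\big(\mathbf P_\eta\{U_N<\alpha\}-\alpha\big)+N\mathbf E\big(\mathbf P_{\eta,\xi}\{U_N<\alpha\}-\alpha\big)\mathbb I\{|\xi|>\eta\}+O(n_\eta^2).$$

Here $n_\eta^2=o(\delta_N)$. By Lemma 2.3, the second term equals

$$N\mathbf E(\Pi_\xi(\alpha)-\alpha)\mathbb I\{|\xi|>\eta\}+o(\delta_N).$$

By Lemma 2.2, (2.8) and Lemma 4.1, the first term equals

$$N\mathbf E(\Pi_\xi(\alpha)-\alpha)\mathbb I\{|\xi|\le\eta\}+O(\eta\delta_N+\varepsilon_N)+o(\delta_N).$$

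The constant in the $O$ term does not depend on $\eta$, and $\eta$ is arbitrary. The theorem follows. ∎

*Proof of Theorem 1.* Lemma 2.2 with $\eta=1$, together with (2.8) and $n_1\le\delta_N$, gives $\Delta_N\ll\delta_N+\varepsilon_N$. This holds for every $\alpha_0$.

For the lower bound take $\beta_0\le1/10$ from Lemma 4.3. Let $\beta\le\beta_0$ and put $\alpha_\pm=\frac12\pm\beta=\Phi(\pm z)$. Constants may now depend on $\beta$. Write $\delta_N=\delta_N'+\delta_N''$, where

$$\delta_N'=N\mathbf E\min(\xi^4,1),\qquad\delta_N''=N|\mathbf E\xi\mathbb I\{|\xi|\le1\}|.$$

Theorem 2 and Lemma 4.3 give

$$c\,\delta_N'\le r_N(\alpha_-)-r_N(\alpha_+)+o(\delta_N)+O(\varepsilon_N).$$

By Lemma 4.1,

$$|\Pi_u(\alpha_+)-\alpha_++u\varphi(z)\mathbb I\{|u|\le1\}|\ll\min(u^4,1).$$

A second use of Theorem 2 therefore gives

$$\varphi(z)\,\delta_N''\le|r_N(\alpha_+)|+C\delta_N'+o(\delta_N)+O(\varepsilon_N).$$

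Combining the two bounds and absorbing $o(\delta_N)$, we obtain

$$\delta_N\ll|r_N(\alpha_-)|+|r_N(\alpha_+)|+\varepsilon_N.$$

For small $\beta$ both levels lie in $[\alpha_0,1-\alpha_0]$, so (1.2) follows. ∎

*Proof of the Corollary.* In each case Theorem 1 allows us to replace $\Delta_N$ by $\delta_N$. Necessity follows from the first summand of $\delta_N$ in (a) and (c), and from the last summand in (b). Sufficiency follows by Markov's inequality in (b), and by integration by parts in (a) and (c). ∎

*Proof of Theorem 3.* Put $b_0=q_3(x)\varphi(x)>0$. Almost surely $\mathcal B_N$ occurs for all large $N$. We have $F_N^*(x)=\hat H(x+O(N^{-1}))$ and $\hat\lambda_3^2\le\hat\lambda_4$. So on $\mathcal B_N$, (2.6) gives

$$F_N^*(x)=\Phi(x)+b_0\hat\lambda_3+O(\hat\lambda_4+\varepsilon_N),\qquad\varepsilon_N=o(N^{-1/2}).\tag{2.10}$$

*Step 1.* We show that $B_N\to0$ in probability implies (1.3). Write $\theta(t)=\mathbf P\{|X|>t\}$, and suppose that $s_k^3\theta(s_k)\ge c>0$ for some $s_k\to\infty$. Choose $t_k\le s_k$ with

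$$t_k^{7/2}\theta(t_k)\ge\tfrac12\sup_{t\le s_k}t^{7/2}\theta(t).$$

Then $t_k\to\infty$, $t_k^3\theta(t_k)\ge c/2$, and $\mathbf EX^4\mathbb I\{|X|\le t_k\}\le16t_k^4\theta(t_k)$. Take $N=\lceil1/\theta(t_k)\rceil$ and $v=t_k/\sqrt N$. Then $N^{-1/2}\ll v^3$.

Form a first sample of $N$ observations, each conditioned on $|X|\le t_k$. Form a second by replacing the last of them with an independent $X'$ conditioned on $|X|>t_k$. Up to ordering, each sample is the original one conditioned on an event whose probability tends to $1/e$. Hence, for both samples, $\mathcal B_N$ has probability tending to one and $B_N\to0$ in probability. The two values of $F_N^*(x)$ thus differ by $o_P(N^{-1/2})$.

Put $u=X'/\sqrt N$, so that $|u|\ge v$. Also $u\to0$ in probability, since $\mathbf P\{|u|>a\}\le N\theta(a\sqrt N)\to0$ for every $a>0$. Form $S,W,L,M$ from the $N-1$ common values $X_i/\sqrt N$. Then

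$$S=O_P(1),\qquad W=1+o_P(1),\qquad M=O_P(v^4),\qquad L=o_P(v).$$

The last relation follows from $\mathbf E|L|\ll v\,(A/t_k+\mathbf EX^2\mathbb I\{|X|>A\})$, with $A$ arbitrary.

By (2.7), $\hat\lambda_4=O_P(u^4+N^{-1})=o_P(|u|^3)$ for both samples. The two values of $\hat\lambda_3$ differ by

$$\frac{L+u^3}{(W+u^2)^{3/2}}-\frac L{W^{3/2}}+O_P(N^{-1})=u^3(1+o_P(1)).$$

By (2.10), the two values of $F_N^*(x)$ differ by $b_0u^3(1+o_P(1))$. Since $N^{-1/2}\ll|u|^3$, this is a contradiction.

*Step 2.* Assume (1.3). Then $\mathbf E|X|^{8/3}<\infty$, and the Marcinkiewicz–Zygmund law gives, almost surely,

$$\hat\sigma^2=1+o(N^{-1/4}),\qquad\sum|X_i|^3=o(N^{9/8}),\qquad\sum X_i^4=o(N^{3/2}).$$

Hence $\sqrt N\hat\lambda_3=N^{-1}\sum X_i^3+o(1)$ and $\sqrt N\hat\lambda_4\to0$ almost surely.

Proposition 2.1 under $\mathbf P_1$ gives $F_N(x)=\Phi(x)+b_0\lambda_3+O(\delta_N+\varepsilon_N)$. Here $\delta_N=o(N^{-1/2})$, $d=1+o(N^{-1/2})$, and $\mathbf E|X|^3\mathbb I\{|X|\le\sqrt N\}\ll\ln N$. Together with (2.10), this yields

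$$B_N=b_0\Big(N^{-1}\sum_{i\le N}X_i^3-\mathbf EX^3\mathbb I\{|X|\le\sqrt N\}\Big)+o(1)\quad\text{a.s.}\tag{2.11}$$

By (1.3) and Feller's weak law,

$$N^{-1}\sum_{i\le N}X_i^3-\mathbf EX^3\mathbb I\{|X|\le N^{1/3}\}\to0\quad\text{in probability.}$$

This proves (c). With Step 1 it also proves (b), since under (1.3) it does not matter whether $t$ runs through the reals or through the values $N^{1/3}$.

If $\mathbf E|X|^3<\infty$, then (2.11) and the strong law give $B_N\to0$ a.s. Conversely, let $B_N\to0$ a.s. By Step 1, (2.11) holds. For an independent copy $(X_i')$ of the sequence we then have $N^{-1}\sum(X_i^3-X_i'^3)\to0$ a.s. The converse of the strong law gives $\mathbf E|X_1^3-X_1'^3|<\infty$, and so $\mathbf E|X|^3<\infty$. ∎

## 3. Expansions

This section proves Proposition 2.1 and uses its notation. Lemma 3.1 is a telescoping expansion of the kind introduced by Bergström (1951). Lemma 3.2 uses part of the sample for smoothing, as in Bentkus, Götze and van Zwet (1997) and Bloznelis and Putter (1998).

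Points of $\mathbb R^4$ are written $x=(s,v)$, with $v=(w,l,m)$. Let $\|f\|_k$ be the largest supremum norm of a derivative of $f$ of order at most $k$. Define differential operators $D_j$ by Taylor's formula,

$$f\big(x+(y,y^2,y^3,y^4)\big)=f(x)+\sum_{j=1}^4y^jD_jf(x)+O(|y|^5\|f\|_5),\qquad|y|\le2.$$

Put $\mathcal D=\lambda_1D_1+\lambda_3D_3+\lambda_4D_4$ and

$$\mathcal Tf(x)=\mathbf Ef\big(x+(Y_1,Y_1^2,Y_1^3,Y_1^4)\big),\qquad\Gamma_tf(x)=\mathbf Ef\big(x+(\sqrt t\,G,t,0,0)\big).$$

All these operators commute. The semigroup $\Gamma_t$ has generator $D_2=\frac12\partial_s^2+\partial_w$.

Write $\lambda=|\lambda_1|+|\lambda_3|+\lambda_4$. Since $N^{-1}\le\lambda_4\le\eta^2$, we have $\lambda^2\ll\mathcal R$. We may assume $\lambda\le1$, as otherwise the proposition is trivial.

**Lemma 3.1.** *For $n\le N$ and $t=n/N$,*

$$\|\mathcal T^nf-(1+t\mathcal D)\Gamma_tf\|_0\ll\mathcal R\|f\|_9.$$

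*Proof of Lemma 3.1.* Since $\lambda_2=1$ and $N\mathbf E|Y_1|^5\le\eta\lambda_4$,

$$\|(\mathcal T-\Gamma_{1/N})f-N^{-1}\mathcal Df\|_0\ll N^{-1}(\eta\lambda_4+N^{-1})\|f\|_5.$$

Insert this into the identity

$$\mathcal T^n-\Gamma_t=\sum_{j<n}\mathcal T^j\Gamma_{(n-1-j)/N}(\mathcal T-\Gamma_{1/N}).$$

We obtain, first, $\|\mathcal T^nf-\Gamma_{n/N}f\|_0\ll\lambda\|f\|_5$ for every $n\le N$. Second, we obtain

$$\mathcal T^nf-\Gamma_tf=N^{-1}\sum_{j<n}\mathcal T^j\Gamma_{(n-1-j)/N}\mathcal Df+O(\mathcal R\|f\|_5).$$

By the first bound, applied to $\mathcal Df$, each summand equals $\Gamma_t\mathcal Df+O(\lambda^2\|f\|_9)$. ∎

**Lemma 3.2.** *Let $h$ be smooth on $\mathbb R^3$ with bounded derivatives, and let $f(s,v)=\mathbb I\{s\le h(v)\}$. For $N/3\le n\le N$ there is a function $g$ with $\|g\|_9\ll1$ and $\|\mathcal T^nf-g\|_0\ll\varepsilon_N$.*

*Proof of Lemma 3.2.* Let $Q$ be the law of $Z_1$, and let $\nu_Q$ be the probability measure proportional to $e^{-x^2}Q(dx)$. By (2.1), $\int e^{-x^2}dQ\ge c$, and

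$$|\hat\nu_Q(t)-\hat\nu(t)|\ll N^{-1/3}\qquad\text{for }|t|\le2\sqrt N.$$

Each moment of $\nu_Q$ is therefore bounded. Its variance is bounded below, because $1-|\hat\nu_Q(t)|^2\le t^2\operatorname{Var}\nu_Q$ and $\nu$ is nondegenerate.

Mark each $Z_i$, $i\le n$, independently with probability $e^{-Z_i^2}$. The number $r$ of marked terms is at least $cN$, except with exponentially small probability. Condition on the marks and on the unmarked terms. The marked terms are then i.i.d. with law $\nu_Q$, and the others merely translate the argument of $f$. Translation and averaging preserve the two required bounds. It is thus enough to treat

$$\mathbf P\{s+S'\le h(v+V')\},$$

where $(S',V')$ is the centered sum of the $r$ marked vectors $(Y_i,Y_i^2,Y_i^3,Y_i^4)$. Note that $\mathbf E|V'|^2\ll N^{-1}$.

Put $\Lambda=S'-\nabla h(v)\cdot V'$. The event above reads

$$\Lambda\le h(v)-s+O(|V'|^2).\tag{3.1}$$

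Here $\sqrt N\Lambda$ is a centered sum of $r$ copies of $\chi=\zeta+N^{-1/2}p_v(\zeta)$. The variable $\zeta$ is $(Z-b)/d$ with $Z\sim\nu_Q$, and $p_v$ is a quartic polynomial with bounded coefficients. So $\chi$ has a bounded fourth moment, its variance is bounded below, and

$$|\mathbf Ee^{it\chi}|\le|\hat\nu(t/d)|+C(N^{-1/3}+|t|N^{-1/2}),\qquad|t|\le\sqrt N.\tag{3.2}$$

Let $\sigma_v^2$ and $\kappa_v$ be the second and third cumulants of $\Lambda$, and put

$$G_v(y)=\Phi(y/\sigma_v)-\frac{\kappa_v}{6\sigma_v^3}\Phi'''(y/\sigma_v).$$

For $|t|\le c_1\sqrt N$, the Fourier–Stieltjes transform of $G_v$ differs from the characteristic function of $\Lambda$ by $O(N^{-1}t^4e^{-ct^2})$; see Petrov (1975), Chapter VI. Esseen's smoothing inequality gives, for $\tau\ge c_1$,

$$\sup_y|\mathbf P\{\Lambda\le y\}-G_v(y)|\ll\frac1N+\frac1{\tau\sqrt N}+\int_{c_1}^\tau|\mathbf Ee^{it\chi}|^r\,\frac{dt}t.$$

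Take $\tau=c_2\sqrt N$ with small $c_2$ under (C), $\tau=\tau_N$ in the remaining non-lattice case, and $\tau=c_1$ in the lattice case. By (3.2), the integral is $O(\exp\{-cN^{3/4}\})$. Hence the right side is $O(\varepsilon_N)$.

It remains to remove the last term of (3.1). Divide the marked terms into two halves, with sums $(\Lambda_j,V_j')$, $j=1,2$. The preceding estimate applies to each half. So $\mathbf P\{\Lambda_j\in I\}\ll|I|+\varepsilon_N$ for every interval $I$. Since $|V'|^2\le4\max_j|V_j'|^2$, conditioning on the $j$th half gives

$$\mathbf P\{|\Lambda-y|\le C|V'|^2\}\le\sum_{j=1}^2\mathbf P\{|\Lambda-y|\le4C|V_j'|^2\}\ll N^{-1}+\varepsilon_N.$$

We may therefore take $g(s,v)=G_v(h(v)-s)$. Its derivatives are bounded, because $\sigma_v\ge c$ and $\sigma_v^2$, $\kappa_v$ are polynomials in $\nabla h(v)$ with bounded coefficients. ∎

*Proof of Proposition 2.1.* Inequality (2.2) follows from Markov's inequality and the bounds

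$$\mathbf E(W-1)^4+\mathbf EM^2\ll\lambda_4^2+\eta^4\lambda_4,\qquad\mathbf EL^2\le\lambda_3^2+\eta^2\lambda_4,\qquad\mathbf ES^2\le1+\lambda_1^2.$$

By (2.2), we may alter $h$ outside a neighbourhood of $(1,0,0)$ so that Lemma 3.2 applies. The probability in (2.3) is then $\mathcal T^Nf(0)$.

Let $n=\lfloor N/2\rfloor$, $t=n/N$ and $t'=1-t$. Lemmas 3.2 and 3.1 give

$$\mathcal T^Nf=\mathcal T^{N-n}g+O(\varepsilon_N)=(1+t'\mathcal D)\Gamma_{t'}g+O(\mathcal R).$$

The function $\Gamma_{t'}f(s,v)=\Phi\big((h(w+t',l,m)-s)/\sqrt{t'}\big)$ has bounded derivatives. So the difference $g_0=\Gamma_{t'}g-\mathcal T^n\Gamma_{t'}f$ satisfies $\|g_0\|_0\ll\varepsilon_N$ and $\|g_0\|_8\ll1$. The Landau–Kolmogorov inequality $\|g_0\|_4^2\ll\|g_0\|_0\|g_0\|_8$ now shows that

$$\|\mathcal Dg_0\|_0\ll\lambda\varepsilon_N^{1/2}\ll\mathcal R.$$

Using Lemma 3.1 once more, we get

$$\mathcal T^Nf=\mathcal T^n(1+t'\mathcal D)\Gamma_{t'}f+O(\mathcal R)=(1+t\mathcal D)(1+t'\mathcal D)\Gamma_1f+O(\mathcal R)=(1+\mathcal D)\Gamma_1f+O(\mathcal R).$$

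Finally, $\Gamma_1f(0)=\gamma_0$ and $D_j\Gamma_1f(0)=\gamma_j$. ∎

## 4. Auxiliary Results

The results of this section concern $\Pi_u$ only and do not involve $F_0$.

**Lemma 4.1.** *The function $(u,z)\mapsto\Pi_u(\Phi(z))$ is smooth, and $\Pi_{-u}(\alpha)=1-\Pi_u(1-\alpha)$. Locally uniformly in $z$,*

$$\Pi_u(\Phi(z))=\Phi(z)-\big(u+zq_3(z)u^4\big)\varphi(z)+O(|u|^5).$$

*Proof of Lemma 4.1.* The function $H_u(x)$ is smooth in $(u,x)$, has a positive derivative in $x$, and satisfies $H_{-u}(-x)=1-H_u(x)$. This gives the first two claims.

Let $f(s,w)=\Phi(x\sqrt w-s)$, so that $H_u(x)=\mathbf Ef((K-1)u,1+Ku^2)$. By the generating function of $K$, the Taylor series of $H_u(x)$ in $u$ is the formal series

$$\exp\big\{e^{u\partial_s+u^2\partial_w}-1-u\partial_s\big\}f(0,1)=\exp\{u^2D_2+u^3D_3+u^4D_4+\cdots\}f(0,1).$$

We have $\Gamma_tf(0,1)=\Phi(x)$ for all $t\ge0$. Hence $D_2f$ and $D_2^2f$ vanish at $(0,1)$. By (2.4),

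$$H_u(x)=\Phi(x)+\big(u^3q_3(x)+u^4q_4(x)\big)\varphi(x)+O(|u|^5).$$

Thus $H_u^{-1}(\Phi(z))=z-u^3q_3(z)-u^4q_4(z)+O(|u|^5)$, and (2.5) completes the proof. ∎

**Lemma 4.2.** *For $a\ge0$ put $\omega_k=\big(\frac{1+ka}{1+a}\big)^{1/2}e^{-k(k-2)a/2}$. Then $\mathbf E\,\omega_K\ge1$.*

*Proof of Lemma 4.2.* We have to show that $\sum\omega_k/k!\ge e$. The first three terms add up to

$$(1+a)^{-1/2}+e^{a/2}+\tfrac12\Big(\frac{1+2a}{1+a}\Big)^{1/2}.$$

This is increasing in $a$ and exceeds $2.76$ at $a=2/3$. So we may assume $a\le2/3$.

Put $A_k=\frac12(1-(k-1)(k-2))$. The first six moments of $K$ are $1,2,5,15,52,203$. They give

$$\mathbf EA_K=0,\qquad\mathbf EA_K^2=\tfrac12,\qquad\mathbf EA_K^3=-\tfrac32.$$

By Jensen's inequality, $e^y-1-y=y^2\int_0^1(1-t)e^{ty}dt\ge\frac12y^2e^{y/3}$. A second use of Jensen's inequality, with weights $2A_K^2$, gives

$$\mathbf Ee^{aA_K}\ge1+\tfrac12a^2\,\mathbf EA_K^2e^{aA_K/3}\ge1+\tfrac14a^2e^{-a}.$$

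For $y\ge0$ we have $\ln(1+y)\ge2y/(2+y)$ and $y-\ln(1+y)\ge y^2/(2+2y)$. These yield, respectively,

$$\omega_k\ge e^{aA_k}\Big(1-\frac{a^2}4\,\frac{k^2-1}{1+(k+1)a/2}\Big)\quad(k\ge1),\qquad\omega_0\ge e^{aA_0}\Big(1+\frac{a^2}{4(1+a)}\Big).$$

Summing, and using $e^{a/2}/(1+a)\ge1-a/2$, we obtain

$$\sum_k\frac{\omega_k}{k!}-e\ge\frac{a^2e^{-a}}4\Big(e+1-\frac a2-\Sigma(a)\Big),\qquad\Sigma(a)=\sum_{k\ge2}\frac{k^2-1}{k!}\,\frac{e^{a(1+A_k)}}{1+(k+1)a/2}.$$

The terms of $\Sigma$ are log-convex, so $\Sigma$ is convex. We have $\Sigma(0)=e+1$. Separating $k=2$, $k=3$ and $k\ge4$, we also have

$$\Sigma(2/3)\le\tfrac34e+\tfrac47e^{1/3}+\tfrac38\big(e-\tfrac{11}6\big)e^{-1}<3<e+\tfrac23.$$

Hence $\Sigma(a)\le e+1-a/2$ on $[0,2/3]$, which proves the lemma. ∎

**Lemma 4.3.** *There is $\beta_0\in(0,1/10]$ such that, for $0<\beta\le\beta_0$ and all real $u$,*

$$\Pi_u(\tfrac12+\beta)-\Pi_u(\tfrac12-\beta)-2\beta\le-c(\beta)\min(u^4,1),\qquad c(\beta)>0.$$

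*Proof of Lemma 4.3.* The left side is even in $u$ and vanishes at $u=0$, so let $u>0$. Write $a=u^2$ and $\theta=e^{-a/2}$. At $x=H_u^{-1}(\alpha)$ we have

$$\frac1{\Pi_u'(\alpha)}=\frac{\mathbf E\sqrt{1+Ka}\;\varphi\big(x\sqrt{1+Ka}-(K-1)u\big)}{\sqrt{1+a}\;\varphi\big(x\sqrt{1+a}-u\big)}.\tag{4.1}$$

Keeping only the term $K=1$ gives

$$\Pi_u'(\alpha)\le\exp\{1+xu\sqrt{1+a}-a/2\}.\tag{4.2}$$

*Step 1.* We locate the median of $H_u$. Since $\sum_{k\ge2}(k-1)/k!=1$,

$$\mathbf E(K-1)\theta^{(K-1)^2}=e^{-1}\Big(-\theta+\sum_{k\ge2}\frac{k-1}{k!}\theta^{(k-1)^2}\Big)<0.\tag{4.3}$$

So $H_u(0)=\mathbf E\Phi((1-K)u)$ is strictly increasing in $u$, and $H_u(0)>1/2$. On the other hand,

$$H_u(-1)\le e^{-1}+(1-e^{-1})\Phi(-1)<0.47.$$

Thus $H_u^{-1}(1/2)=-s$ with $0<s<1$.

*Step 2.* We show that $\Pi_u'(1/2)<1$. For $a\ge2$ this follows from (4.2). Let $a<2$. Formula (4.1) can be written as

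$$\frac1{\Pi_u'(1/2)}=\mathbf E\,\omega_K\exp\Big\{su\big(\sqrt{1+a}-(K-1)\sqrt{1+Ka}\big)-\tfrac12s^2a(K-1)\Big\}.$$

By (4.3) and the inequality $\mathbf EK(K-1)\theta^{(K-1)^2}\le\theta$,

$$\mathbf E\,\omega_K(K-1)\sqrt{1+Ka}=\frac{\mathbf E(K-1)(1+Ka)\theta^{(K-1)^2}}{\theta\sqrt{1+a}}\le\frac a{\sqrt{1+a}}.$$

For every integer $k\ge0$ we have $(k-1)\sqrt{1+a}\le(k-1)\sqrt{1+ka}$. Hence also $\mathbf E\,\omega_K(K-1)\le a/(1+a)$.

By Lemma 4.2, both bounds persist when $\omega_K$ is replaced by $\omega_K/\mathbf E\,\omega_K$. Jensen's inequality with these weights, and Lemma 4.2 again, give

$$\frac1{\Pi_u'(1/2)}\ge\exp\Big\{\frac{su}{\sqrt{1+a}}\Big(1-\frac{su^3}{2\sqrt{1+a}}\Big)\Big\}>1.$$

The last inequality holds because $s<1$ and $u^3<2\sqrt{1+a}$ for $a<2$.

*Step 3.* We pass from the derivative to an interval of levels. The function

$$\Psi(u,z)=\Pi_u(\Phi(z))-\Pi_u(\Phi(-z))-(2\Phi(z)-1)$$

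is smooth and odd in $z$. By Lemma 4.1 it equals $-2zq_3(z)\varphi(z)u^4+O(|u|^5)$. Therefore $\Psi=zu^4\tilde\Psi$ with $\tilde\Psi$ continuous, and

$$\tilde\Psi(0,0)=-\varphi(0)/3,\qquad\tilde\Psi(u,0)=2\varphi(0)\,u^{-4}\big(\Pi_u'(1/2)-1\big)\quad(u>0).$$

These values are negative by Step 2. By compactness, $\tilde\Psi\le-c$ for $0\le u\le4$ and all sufficiently small $|z|$. This proves the lemma for $u\le4$.

Let $u\ge4$. At $x=u/(4\sqrt{1+a})$, the terms $K=0$ and $K=1$ give $H_u(x)\ge2e^{-1}\Phi(1)>0.6$. So for $\alpha\le0.6$ we have $H_u^{-1}(\alpha)\sqrt{1+a}\le u/4$, and (4.2) gives

$$\Pi_u'(\alpha)\le e^{1-a/4}\le e^{-3}.$$

For $\beta\le1/10$, the left side in the lemma is then at most $-\beta$. ∎
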